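# An Alternating Subspace Method for High-Accuracy LASSO and Linear Programming in $\tilde O(\mathrm{nnz}\cdot M^{2/5})+\mathrm{poly}(M)$ Arithmetic Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace methods for sparse recovery alternate between a step that looks at all columns of the measurement matrix and a fidelity step that uses only a few. We show that this division of work improves the worst-case cost of high-accuracy optimization. For any $M\times N$ matrix $A$, we give a randomized method that solves the LASSO to accuracy $\varepsilon$ in $\tilde O(\mathrm{nnz}(A)M^{2/5}\log(1/\varepsilon))$ real arithmetic operations, plus a term polynomial in $M$ and logarithms of the other parameters. No restricted isometry, sparsity or conditioning assumption is needed. The same bound holds for bounded linear programs with $M$ variables and $N$ inequalities, where the best previous factor known to us is $M^{1/2}$. The additive polynomial has high degree, so the improvement is asymptotic and concerns sparse matrices with $N$ much larger than $M$.

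**Index Terms:** Compressed sensing, alternating subspace method, LASSO problem, linear programming, working sets, averaging.

## I. Introduction

Recovering a sparse signal $x^\dagger\in\mathbb R^N$ from measurements $y=Ax^\dagger+\text{noise}$, with $A\in\mathbb R^{M\times N}$, is commonly done by solving

$$\text{(LASSO)}\qquad \min_{x\in\mathbb R^N}F(x):=\tfrac12\|y-Ax\|^2+\lambda\|x\|_1. \tag{1}$$

Some minimizer uses at most $M$ columns. When $N\gg M$, most of the effort therefore goes into finding these columns.

The Alternating Subspace Method (ASM) of Zhu, Ma, Li and Li [1] addresses this with three modules: a full-space step that selects columns, a fidelity step restricted to those columns, and an averaging step. They prove convergence under genericity conditions, given a step-size restriction or safeguards, and they obtain a local rate. Their experiments suggest that the restriction gives a real speed-up. This raises the question studied here: *can subspace fidelity beat the best worst-case guarantees for high-accuracy optimization?*

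The benchmark is linear programming with $M$ variables and $N$ inequalities, since the dual of (1) has a feasible set of this form. Up to logarithmic factors, the known costs are:

- $M\,\mathrm{nnz}(A)+\mathrm{poly}(M)$ for Clarkson's method [2];
- $\sqrt M\,\mathrm{nnz}(A)+M^{5/2}$ for the interior-point method of Lee and Sidford [3];
- $NM+M^{5/2}$ for methods designed for dense matrices [4], [5];
- at least $N^2$ for methods that run in matrix multiplication time [6], [7].

See [8, Table 1] for a recent comparison. If each column has polylogarithmically many nonzeros, all these bounds are at least of order $N\sqrt M$.

Smaller exponents are known at low accuracy. Ouyang [9] obtains error $O(1/T^3)$ after $T$ oracle calls for quadratics on the $\ell_1$ ball. Karmarkar, O'Carroll and Sidford [10] solve matrix games with $\tilde O(\varepsilon^{-2/3})$ matrix-vector products. Jambulapati, Liu and Sidford [11] solve $\ell_\infty$ regression with $\tilde O(M^{1/3}\varepsilon^{-2/3})$ linear systems. These costs are polynomial in $1/\varepsilon$. We go below the square root while keeping a logarithmic dependence on the accuracy.

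**Theorem 1 (LASSO).** *Let $A$ have nonzero columns of norm at most one, let $0<\lambda<\|y\|$, and let $0<\varepsilon\le1/2$. There is a randomized algorithm that, with probability at least $1-1/N$, returns $x$ with $F(x)\le\min F+\varepsilon\|y\|^2$ using*

$$\tilde O\Big(\mathrm{nnz}(A)\,M^{2/5}\log\frac1\varepsilon\Big)+\mathrm{poly}\Big(M,\log N,\log\frac{\|y\|}{\lambda\varepsilon}\Big)$$

*operations in the real-number model of Sec. II.*

The bound on the column norms is a choice of scale, and $x=0$ is optimal when $\lambda\ge\|y\|$.

Algorithm 1 summarizes the method. It keeps the three modules of ASM, but it is a different iteration and works on the dual problem, where each column is a pair of constraints.

---

**Algorithm 1: Lazy Alternating Subspace Method**

**Input:** problem (2) and accuracy $\varepsilon$. **Output:** a point $\bar r$ and a column set $E$.

1. Draw the sample $S$ of Lemma 1. Let $E$ be the set of sampled columns, $\bar r=0$ and $\gamma=1$.
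2. While $\gamma>\varepsilon$, run one *phase*:
   - *Setup.* Build the frame (Proposition 1) and the index (Lemma 4) at $\bar r$. Set $W=\{i:\rho_i>D\}$.
   - For $k=0,\dots,J$:
     - *Subspace fidelity.* Compute $z^k$ by Lemma 2 for the working set $W$. Add the columns of the returned set $W'$ to $E$.
     - *Inspection.* Apply Definition 1 and add the failing constraints to $W$.
   - *Averaging.* Let $z_{\rm ave}$ be the mean of the quiet iterates (Sec. IV-A). Set $\bar r\leftarrow(\bar r+z_{\rm ave})/2$ and $\gamma\leftarrow3\gamma/4$.

---

The method has three main features. 1) **Cost reduction:** each constraint is inspected at its own frequency, and a phase costs about as much as $M^{2/5}$ products with $A^T$. 2) **Global geometric convergence:** every phase shrinks the bound on the optimality gap by $3/4$, whatever the conditioning. 3) **Flexibility:** the dual objective can be any convex function, which gives the result for linear programming.

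Several ingredients come from earlier work. Solving on a sample and then adding violated constraints is Clarkson's idea [2]. Averaging solutions that rarely violate any given constraint appears in Assadi [12] and in Objois and Vladu [8]. A cube-root balance between movement and the number of rounds appears in [10]. Skipping a test until the iterate has moved far enough is used in [13]. The frame is built by Lewis-weight sampling, following Cohen and Peng [14]. The index is a dyadic Count-Min sketch [15], and heavy-hitter sketches were used inside interior-point methods in [4]. Our contribution is the inspection schedule, the reduction of high-accuracy optimization to it, and the resulting bound.

The result is theoretical, and we report no experiments. We have not tried to reduce the degree of the additive polynomial. The leading term improves on $NM$ when the average number of nonzeros per column is well below $M^{3/5}$. The method needs random access to the columns, so the theorem bounds neither streaming passes nor interior-point iterations.

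Sec. III derives the subspace step, and Sec. IV constructs the inspection schedule. Sec. V proves global convergence and the cost bound. Sec. VI deduces Theorem 1, exact recovery of the LASSO solution, and the result for linear programs.

## II. Notations

We write $\|\cdot\|$ for the Euclidean norm, $A_i$ for the $i$th column, and $\mathrm{nnz}$ for the number of nonzero entries. Throughout, $M,N\ge2$ and no column is zero. Columns are stored as lists of nonzeros. Arithmetic, comparisons, roots, logarithms and random draws on real numbers have unit cost. We do not analyze bit complexity.

Given a radius $R\ge1$ and an accuracy $\varepsilon$, put $L=\lceil\log_2(2R/\varepsilon)\rceil$ and $\ell=\log(2MNL)$. For the LASSO, $R=\|y\|/\lambda$. The symbol $\tilde O$ hides a fixed power of $\ell$, and *poly* denotes a polynomial of fixed degree in $M,L,\ell$. *With high probability* means with failure probability at most $(MNL)^{-c}$, where the constant $c$ can be made as large as needed.

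Let $a_i$, $i\in I$, be the $2N$ vectors $\pm A_1,\dots,\pm A_N$. Define

$$s_i(r)=1-a_i^Tr,\qquad Z=\sum_{i\in I}\big(1+\mathrm{nnz}(a_i)\big),\qquad \pi_i=\frac{1+\mathrm{nnz}(a_i)}{Z}.$$

A point $r$ *satisfies* $W\subseteq I$ if $s_i(r)\ge0$ for all $i\in W$. A *sweep* means $Z=O(\mathrm{nnz}(A))$ operations, so testing $W$ costs $O(\pi(W))$ sweeps. For a multiset $S$ of constraints, $\langle\varphi\rangle_S$ is the average of $\varphi_i$ over $S$.

We use the Johnson–Lindenstrauss lemma [16] in the following form, called a *norm query*. Given a matrix $\Gamma$ of size poly, one can compute for all $i\in I$ a number between $\|\Gamma a_i\|^2$ and $2\|\Gamma a_i\|^2$, with high probability, in $O(\ell)$ sweeps plus poly operations. Every query uses fresh randomness.

## III. Deriving the Method from the Dual of the LASSO

### A. Preliminaries on the Dual Problem

The dual of (1) projects $y/\lambda$ onto $\{r:\|A^Tr\|_\infty\le1\}$. We treat the more general problem

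$$\min f(r)\quad\text{s.t.}\quad \|r\|\le R,\qquad |A_i^Tr|\le1\quad(i=1,\dots,N). \tag{2}$$

For a set $E$ of columns, let $f_E$ be the optimal value when only the ball and the constraints of $E$ are kept.

**Theorem 2.** *Assume $\|A_i\|\le1$, $R\ge1$ and $0<\varepsilon\le1/2$. Let $f:\mathbb R^M\to\mathbb R$ be convex, with values in $[0,1]$ on the ball of radius $R$, and with a value and a subgradient computable in poly operations. With probability at least $1-1/N$, Algorithm 1 returns a feasible point $\bar r$ of (2) and a set $E$ of poly columns such that*

$$f(\bar r)\le f_E+\varepsilon,$$

*using $\tilde O(M^{2/5}\log(1/\varepsilon))$ sweeps plus poly operations.*

*Proof:* See Sec. V-C. ∎

Thus the method finds both a nearly optimal point and a small subspace that certifies it.

### B. A Fixed Sample and Its Frame

Fix a sufficiently large absolute constant $c_0$ and set

$$D=(ML)^{10},\quad \alpha=(ML)^{-26},\quad K=\lceil M^{2/5}\rceil,\quad m=\lceil c_0M\ell\rceil,$$

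$$\Theta=225m\log(1+225m),\quad J=\lceil234\,D^{2/3}\Theta^{4/3}\rceil,\quad \eta=26\Theta/J. \tag{3}$$

Then $K^2\le\Theta=\tilde O(M)$ and $J=\tilde O((ML)^8)$.

Call $\{a\in\mathbb R^M:P_1(a)>0,\ P_2(a)>0\}$ a *range* if $P_1,P_2$ are polynomials of degree at most two. The sample $S$ consists of independent draws from $\pi$, together with $M$ auxiliary constraints whose vectors are the coordinate vectors divided by $2R$. The auxiliary constraints have slack in $[1/2,3/2]$ on the ball, and they make $S$ span $\mathbb R^M$.

**Lemma 1.** *With $\tilde O(M^2/\alpha)$ draws, with high probability every range $\mathcal R$ satisfies*

$$\pi\{i:a_i\in\mathcal R\}\le2\langle\mathbf 1_{\mathcal R}\rangle_S+\alpha. \tag{4}$$

*In particular, a point that satisfies $S$ violates constraints of total $\pi$-mass at most $\alpha$.*

*Proof:* Ranges have VC dimension $O(M^2)$. Let $\pi_n$ be the empirical measure of $n$ draws. The relative deviation inequality [18, Thm. 5.1] gives, with high probability and for all ranges,

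$$\pi(\mathcal R)\le\pi_n(\mathcal R)+2\sqrt{\pi(\mathcal R)b},\qquad b=O\big((M^2\log n+\ell)/n\big).$$

Hence $\pi(\mathcal R)\le\frac32\pi_n(\mathcal R)+\frac92b$. Choose $n\ge3M$ with $\frac92b\le\alpha$. Then $\pi_n(\mathcal R)\le\frac43\langle\mathbf 1_{\mathcal R}\rangle_S$, which proves (4). The constraints violated by a given point form a range. ∎

At the start of phase $t=0,1,\dots$, we will have

$$s_i(\bar r)\ge4^{-t}\quad(i\in I),\qquad \|\bar r\|\le(1-2^{-t})R. \tag{5}$$

This holds for $t=0$, and Proposition 3 propagates it. Within a phase, write $\sigma_i=s_i(\bar r)$ and $\hat a_i=a_i/\sigma_i$. The next proposition supplies $m=\tilde O(M)$ coordinates in which to measure relative changes of slack.

**Proposition 1 (Frame).** *Assume (4). In $\tilde O(1)$ sweeps plus poly operations, one can compute $G\in\mathbb R^{m\times M}$ and numbers $\rho_i\ge1$ such that, with high probability, $G$ has rank $M$ and the vectors*

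$$B_i:=G(G^TG)^{-1}\hat a_i/\rho_i\in\mathbb R^m$$

*have the following properties:*

1. *$\hat a_i^Tw=\rho_iB_i^TGw$ for all $w$, and $\|B_i\|\le1$;*
2. *$\sum_i\pi_iB_{ij}^2\le60/m$ for every $j$;*
3. *$\sum_{i:\rho_i\le D}\pi_i\rho_i\le14$ and $\pi\{i:\rho_i>D\}\le13/D$;*
4. *$\|Gw\|_1\le9m\langle|\hat a^Tw|\rangle_S$ for all $w$.*

*Proof:* See Appendix A. ∎

The vectors $B_i$ are never formed. For given weights $\omega_j\ge0$, one norm query estimates all the sums $\sum_j\omega_jB_{ij}^2$.

### C. Introducing Subspace Fidelity

Put

$$u(r)=G(r-\bar r),\qquad \tilde f=\max\{f,\ f(\bar r)-\gamma\},\qquad \psi(t)=(1+|t|)\log(1+|t|)-|t|.$$

The domain and objective of a phase are

$$\mathcal D=\{r:\ \|r\|\le R,\ \ r\text{ satisfies }S,\ \ \langle s(r)/\sigma\rangle_S\le24\},$$

$$\Phi(r)=\Theta\Big[\frac8\gamma\tilde f(r)-\big\langle\log\big(1+s(r)/\sigma\big)\big\rangle_S\Big]+\Psi(r),\qquad \Psi(r)=\sum_{j=1}^m\psi(u_j(r)). \tag{6}$$

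Both are convex and involve only poly data.

On $\mathcal D$ we have $\langle|\hat a^T(r-\bar r)|\rangle_S=\langle|1-s(r)/\sigma|\rangle_S\le25$. Proposition 1 and the inequality $\psi(t)\le|t|\log(1+|t|)$ give the first two bounds below, and Jensen's inequality gives the third:

$$\|u(r)\|_1\le225m\le\Theta,\qquad 0\le\Psi(r)\le\Theta,\qquad \Phi(r)\ge\Phi(\bar r)-12\Theta\qquad(r\in\mathcal D). \tag{7}$$

Let $\delta=\min\{\eta/3,(25|S|)^{-2}\}$.

**Lemma 2 (Subspace step).** *Assume (5). There is $Q=\tilde O(M^2L)$ with the following property. Given $W\subseteq I$, one can compute a point $z\in\mathcal D$ satisfying $W$ and a set $W'\subseteq W$ with $|W'|\le Q$ such that*

$$\Phi(z)\le\Phi(r)+\delta\quad\text{for every }r\in\mathcal D\text{ satisfying }W'. \tag{8}$$

*The cost is $O(Q\,\pi(W))$ sweeps plus poly operations.*

*Proof:* We use the ellipsoid method [17, Thm. 2.4]. Suppose a convex body lies in a known ball of radius $R$ and contains a ball of radius $R_0$, and a convex objective has oscillation at most $\Omega$ on it. Then the best feasible query is $\delta$-optimal after $O(M^2\log(2R\Omega/(R_0\delta)))$ separation or subgradient queries.

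By (5), the ball of radius $4^{-t}$ about $\bar r$ lies in $\mathcal D$ and satisfies all of $I$. The oscillation of $\Phi$ on $\mathcal D$ is $O(\Theta/\varepsilon)$, and $t=O(L)$. This gives $Q$. Each query scans $W$ once.

Let $W'$ be the constraints of $W$ that were used as cuts. The same run is a valid run on the larger body $\{r\in\mathcal D:r\text{ satisfies }W'\}$, which proves (8). ∎

## IV. Acceleration via Lazy Inspection

Inspecting every constraint after every subspace step would be far too expensive. We instead bound how far each slack can have moved since it was last inspected.

### A. A Clock for the Subspace Iterates

Write $u^k=u(z^k)$, and define

$$\bar\Phi_k=\max_{l\le k}\Phi(z^l),\qquad \tau_k=\bar\Phi_k-\bar\Phi_0+k\eta.$$

Call iteration $k\ge1$ *quiet* if $\tau_k-\tau_{k-1}\le2\eta$.

**Lemma 3.** *We have $\tau_J\le39\Theta$, and at least $J/2=13\Theta/\eta$ iterations are quiet. For all $k<l$,*

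$$\sum_{j=1}^m\frac{(u_j^l-u_j^k)^2}{1+\max\{|u^k_j|,|u^l_j|\}}\le4(\tau_l-\tau_k). \tag{9}$$

*Proof:* Taking $r=\bar r$ in (8) and using (7) gives $\bar\Phi_J-\bar\Phi_0\le13\Theta=J\eta/2$. This proves the first two claims.

The working set only grows during a phase. Hence both $z^l$ and $(z^k+z^l)/2$ are admissible in (8) at iteration $k$. The first fact shows that $\Phi(z^l)\ge\bar\Phi_l-\delta$ for every $l$.

Let $X$ be the left side of (9). Since $\psi''(t)=1/(1+|t|)$ and the other terms of $\Phi$ are convex,

$$\Phi(z^k)-\delta\le\Phi\Big(\frac{z^k+z^l}2\Big)\le\frac{\Phi(z^k)+\Phi(z^l)}2-\frac X8.$$

Thus $X\le4(\bar\Phi_l-\bar\Phi_k)+12\delta\le4(\tau_l-\tau_k)$. ∎

### B. Maintaining the Sensitivities

By (9) and the Cauchy–Schwarz inequality, the movement of slack $i$ is governed by its *sensitivity* $\sum_jB_{ij}^2(1+|u_j|)$. The $\pi$-average of the sensitivities is $O(1)$. However, a coordinate $u_j$ can grow to order $M$, and we must then find the affected constraints without a sweep. An index built once per phase makes this possible.

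**Lemma 4 (Index).** *In $\tilde O(K)$ sweeps plus poly operations, one can compute a sparse nonnegative matrix $(\beta_{ij})$, stored as one list for each $j$, such that with high probability*

$$B_{ij}^2\le\beta_{ij}+1/K,\qquad \beta_{ij}\le4B_{ij}^2,\qquad \beta_{ij}>0\ \Rightarrow\ B_{ij}^2\ge1/(4K). \tag{10}$$

*Proof:* See Appendix B. ∎

Divide the phase into *epochs*. Iteration $0$ opens the first one. If the current epoch was opened at $k_0$, the first $k$ with $\tau_k-\tau_{k_0}>\Theta/K$ opens the next. By Lemma 3, there are at most $1+39K$ epochs.

**Proposition 2.** *During an epoch opened at $k_0$, one can maintain numbers $V_i^k\ge1$, nondecreasing in $k$, such that with high probability*

$$V_i^k\ge\sum_jB_{ij}^2(1+|u_j^l|)\quad(k_0\le l\le k),\qquad \sum_i\pi_iV_i^k=\tilde O(\Theta/K^2). \tag{11}$$

*The cost per epoch, including all explicit changes to these numbers, is $\tilde O(1)$ sweeps plus poly operations.*

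*Proof:* See Appendix C. ∎

**Definition 1 (Inspection Rule).** At iteration $k$, consider a constraint $i\notin W$, and let $k_i$ be the iteration of its last inspection. It is inspected if $k$ opens an epoch, or if

$$\rho_i^2V_i^k(\tau_k-\tau_{k_i})^3\ge\Theta^2. \tag{12}$$

It *passes* if

$$s_i(z^k)\ge0\qquad\text{and}\qquad\sum_{l\in(k_i,k]\ \text{quiet}}s_i(z^l)\ge0,$$

where the sum is empty at $k=0$. Otherwise it *fails* and stays in $W$ for the rest of the phase.

If the prefix sums of the quiet iterates are stored, one inspection costs $O(\mathrm{nnz}(a_i))$.

## V. Violation Control, Averaging and Global Convergence

In this section we assume that all the high-probability events above occur.

### A. Averaging Restores Feasibility

An individual iterate can violate a constraint by much more than its slack $\sigma_i$. Under the inspection rule, however, each constraint has at most one interval of iterations whose total contribution is negative.

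**Proposition 3.** *For every $i\in I$, $s_i(z_{\rm ave})\ge-\sigma_i/2$. Consequently (5) holds at the next phase.*

*Proof:* A constraint in the initial working set is satisfied by every iterate. One that fails at $k=0$ is satisfied by every later iterate. Consider any other constraint $i$, so that $\rho_i\le D$.

Let $k'$ be its last passed inspection. Let $k''$ be its failed inspection, or $k''=J$ if there is none. The quiet iterations up to $k'$ contribute a nonnegative total to $\sum_ls_i(z^l)$, and so do those after $k''$. It remains to treat $(k',k'']$, which we may assume is nonempty.

Put $\Delta=\tau_{k''-1}-\tau_{k'}$ and $V=V_i^{k''-1}$. No inspection occurs strictly between $k'$ and $k''$. Therefore $k',\dots,k''-1$ lie in one epoch, and

$$\rho_i^2V\Delta^3\le\Theta^2,\qquad k''-1-k'\le\Delta/\eta. \tag{13}$$

Recall that $s_i(z^l)/\sigma_i=1-\rho_iB_i^Tu^l$. For a quiet $l\in(k',k'']$, the Cauchy–Schwarz inequality with (9) and (11) gives

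$$\frac{|s_i(z^{l-1})-s_i(z^{k'})|}{\sigma_i}\le\rho_i\sqrt{8V\Delta},$$

and this difference vanishes for $l=k'+1$. Using $\|B_i\|\le1$, (7) and quietness instead, we get

$$\frac{|s_i(z^l)-s_i(z^{l-1})|}{\sigma_i}\le\rho_i\sqrt{8\eta(1+\Theta)}\le4\rho_i\sqrt{\eta\Theta}.$$

Now use $s_i(z^{k'})\ge0$, sum over $l$, and divide by the number of quiet iterations:

$$-\frac{s_i(z_{\rm ave})}{\sigma_i}\le\frac{\rho_i\sqrt{8V\Delta^3}}{13\Theta}+\frac{4\rho_i\sqrt{\eta\Theta}\,(\eta+\Delta)}{13\Theta}.$$

The first term is at most $\sqrt8/13<1/4$ by (13). By (3), $\eta\le D^{-2/3}\Theta^{-1/3}/9$. Together with (13) and $V\ge1$, this shows that both $\eta$ and $\Delta$ are at most $(\Theta/\rho_i)^{2/3}$. The second term is therefore at most

$$\tfrac8{13}\,\rho_i^{1/3}\eta^{1/2}\Theta^{1/6}\le\tfrac8{39}<\tfrac14.$$

This proves the first claim. The new center has slacks $(\sigma_i+s_i(z_{\rm ave}))/2\ge\sigma_i/4$ and norm at most $(\|\bar r\|+R)/2$, which gives (5). ∎

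### B. Contraction of the Gap

Let $E$ be the set at the *end* of the run, and let $r^\circ$ attain $f_E$. Then $r^\circ$ satisfies $S$ and every set $W'$ returned by Lemma 2. The point $r^\circ$ depends on the whole run. This causes no difficulty, because (7) and (8) hold uniformly in $r$.

**Proposition 4.** *At the start of every phase and at termination,*

$$f(\bar r)-f_E\le\gamma,\qquad \langle s(r^\circ)/s(\bar r)\rangle_S\le24. \tag{14}$$

*Proof:* Initially $\gamma=1$ and $s_i(\bar r)=1$. Since $E$ imposes both signs of each sampled column, $s_i(r^\circ)\le2$ on $S$. So (14) holds.

Assume (14) at the start of a phase. Then $r^\circ\in\mathcal D$ and $\tilde f(r^\circ)=f_E$. For $z\in\mathcal D$ and $i\in S$, put

$$w_i(z)=\frac{\sigma_i+s_i(r^\circ)}{\sigma_i+s_i(z)}\in(0,\,25|S|].$$

Let $h=(25|S|)^{-2}$, and apply (8) to $z=z^k$ and $r=z+h(r^\circ-z)$. Convexity of $\tilde f$ and $\Psi$, together with $0\le\Psi\le\Theta$, gives

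$$\delta\ge h\Theta\,\frac8\gamma\big(\tilde f(z)-f_E\big)+\Theta\big\langle\log\big(1+h(w(z)-1)\big)\big\rangle_S-h\Theta.$$

We have $\log(1+t)\ge t-t^2$ for $t\ge-1/2$, and also $h(w_i-1)^2\le1$ and $\delta\le h\Theta$. Dividing by $h\Theta$ yields

$$\frac8\gamma\big(\tilde f(z)-f_E\big)+\langle w(z)\rangle_S\le4. \tag{15}$$

The left side is convex in $z$, so (15) also holds at $z_{\rm ave}$.

Let $r^+=(\bar r+z_{\rm ave})/2$. By (15), $f(z_{\rm ave})-f_E\le\gamma/2$, and hence $f(r^+)-f_E\le3\gamma/4$. Since $\bar r$ is feasible, $\tilde f\ge f(\bar r)-\gamma\ge f_E-\gamma$. Thus (15) also gives $\langle w(z_{\rm ave})\rangle_S\le12$. Finally $s_i(r^\circ)/s_i(r^+)\le2w_i(z_{\rm ave})$, which completes the induction. ∎

### C. The Total Cost

**Proposition 5.** *One phase costs $\tilde O(M^{2/5})$ sweeps plus poly operations.*

*Proof:* The frame, the index and the $O(K)$ epochs of Proposition 2 cost $\tilde O(K)$ sweeps in total.

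*Subspace steps.* A failing constraint is violated either by an iterate or by the mean of the quiet iterates in some interval. There are at most $(J+1)^2$ such points, and all of them satisfy $S$. By Lemma 1 and Proposition 1,

$$\pi(W)\le13/D+(J+1)^2\alpha.$$

By Lemma 2 and (3), the number of sweeps spent in all subspace steps is

$$O(JQ/D+J^3Q\alpha)=\tilde O\big(M^{10/3}LD^{-1/3}+(ML)^{26}\alpha\big)=\tilde O(1).$$

*Inspections.* Keep the deadlines $\tau_{k_i}+(\Theta^2/(\rho_i^2V_i^k))^{1/3}$ in a priority queue. This adds a factor $O(\log N)$ to each inspection and each change of $V_i^k$.

Fix an epoch, and let $V_i$ be the last value of $V_i^k$ in it. The clock advances by at most $\Theta/K$ within the epoch. By (12), constraint $i$ is therefore inspected at most

$$1+\frac\Theta K\Big(\frac{\rho_i^2V_i}{\Theta^2}\Big)^{1/3}$$

times. Hölder's inequality, Proposition 1 and (11) give

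$$\sum_{\rho_i\le D}\pi_i\rho_i^{2/3}V_i^{1/3}\le\Big(\sum_{\rho_i\le D}\pi_i\rho_i\Big)^{2/3}\Big(\sum_i\pi_iV_i\Big)^{1/3}=\tilde O\big((\Theta/K^2)^{1/3}\big).$$

Summing over the $O(K)$ epochs, the number of sweeps is

$$\tilde O\big(K+(\Theta/K)^{2/3}\big)=\tilde O(M^{2/5}).\qquad∎$$

The last display explains the exponent: the index costs $K$ sweeps, the inspections cost about $(M/K)^{2/3}$, and the two balance at $K=M^{2/5}$.

*Proof of Theorem 2:* There are $O(\log(1/\varepsilon))$ phases. Each randomized construction succeeds with high probability conditionally on the past, so a union bound gives overall success probability at least $1-1/N$. We stop the algorithm if it exceeds its operation budget, which can happen only on failure. Propositions 3, 4 and 5 give feasibility, accuracy and cost. Finally, $|E|\le|S|+O(LJQ)$, which is poly. ∎

## VI. Applications to the LASSO and to Linear Programs

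### A. The LASSO Problem

*Proof of Theorem 1:* Apply Theorem 2 with accuracy $\varepsilon/4$ and

$$R=\|y\|/\lambda,\qquad f(r)=\frac{\|y-\lambda r\|^2}{4\|y\|^2}.$$

The projection of $y/\lambda$ onto a closed convex set containing $0$ has norm at most $R$, so the ball does not affect any $f_E$. LASSO duality gives

$$\min_{\mathrm{supp}(x)\subseteq E}F(x)=\tfrac12\|y\|^2-2\|y\|^2f_E.$$

For the returned set, $f_{\{1,\dots,N\}}\le f(\bar r)\le f_E+\varepsilon/4$. The restricted minimum thus exceeds $\min F$ by at most $\varepsilon\|y\|^2/2$.

The restricted problem has poly variables. Its minimizers lie in the ball of radius $\|y\|^2/(2\lambda)$, on which $0\le F\le O(|E|R^2)\|y\|^2$. The ellipsoid method therefore solves it to accuracy $\varepsilon\|y\|^2/2$ in poly operations. ∎

Under the uniqueness and strict complementarity assumptions used in [1], the solution can be found exactly. The margin enters only through its logarithm.

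**Corollary 1 (Exact solution).** *In the setting of Theorem 1, suppose the minimizer $x^*$ is unique, and a number $\omega\in(0,1]$ is given with $|A_i^T(y-Ax^*)|\le(1-\omega)\lambda$ whenever $x_i^*=0$. With probability at least $1-1/N$, one can compute $x^*$ exactly at the cost of Theorem 1 for $\varepsilon=(\lambda\omega/(6\|y\|))^2$.*

*Proof:* Let $r^*=(y-Ax^*)/\lambda$. Strong convexity of $f$ shows that the point returned by Theorem 2 satisfies $\|\bar r-r^*\|\le\omega/3$. Hence the support of $x^*$ is $\mathcal E^*=\{i:|A_i^T\bar r|>1-\omega/2\}$, and its signs are those of $A_i^T\bar r$.

The columns of $\hat A=A|_{\mathcal E^*}$ are independent. Otherwise $F$ would be affine, and hence constant, along a null direction near $x^*$. So

$$x^*|_{\mathcal E^*}=(\hat A^T\hat A)^{-1}\big(\hat A^Ty-\lambda\,\mathrm{sgn}(\hat A^T\bar r)\big).\qquad∎$$

### B. Linear Programs

The symmetry of the constraints in (2) is not a real restriction.

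**Corollary 2.** *Suppose the program*

$$\mathrm{OPT}=\min\{c^T\xi:\ A^T\xi\le b,\ \|\xi\|\le1\}$$

*is feasible, with $\|c\|\le1$ and $\|A_i\|\le1$, and let $0<\varepsilon\le1/2$. With probability at least $1-1/N$, one can compute $\xi$ with*

$$c^T\xi\le\mathrm{OPT}+\varepsilon,\qquad A_i^T\xi\le b_i+\varepsilon\ \text{ for all }i,\qquad\|\xi\|\le1+\varepsilon$$

*in $\tilde O(\mathrm{nnz}(A)M^{2/5}\log(1/\varepsilon))+\mathrm{poly}(M,\log(N/\varepsilon))$ operations.*

*Proof:* Feasibility gives $b_i\ge-1$, and replacing $b_i$ by $\min\{b_i,1\}$ does not change the program. On the ball $\|(\xi,\zeta)\|\le2$ in $\mathbb R^{M+1}$, minimize

$$c^T\xi+\frac8\varepsilon\Big(|1-\zeta|+(\|\xi\|-1)_+\Big)\quad\text{s.t.}\quad|A_i^T\xi+(1-b_i)\zeta|\le1.$$

Every feasible $\xi$ of the original program gives a feasible pair $(\xi,1)$, so the optimal value is at most OPT. The new columns have norm at most $3$, and the objective has oscillation $O(1/\varepsilon)$. After rescaling, Theorem 2 applies with accuracy of order $\varepsilon^2$. It returns a feasible pair of value at most $\mathrm{OPT}+\varepsilon$.

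Since $c^T\xi\ge-2$ and $\mathrm{OPT}\le1$, this pair has $|1-\zeta|+(\|\xi\|-1)_+\le\varepsilon/2$. It follows that $A_i^T\xi\le b_i+(1-b_i)(1-\zeta)\le b_i+\varepsilon$. ∎

Other known bounds on the solution and the data can be absorbed by scaling, and they enter only through logarithms.

## VII. Conclusion

Combining subspace fidelity with averaging and lazy inspection solves the LASSO and bounded linear programs to high accuracy with leading cost $\mathrm{nnz}(A)M^{2/5}$, up to logarithmic factors and an additive polynomial in $M$. For sparse matrices with sufficiently many columns, this gives worst-case support to the view in [1] that restriction to a subspace accelerates computation. It remains open whether the additive polynomial can be made small, and whether the exponent $2/5$ can be lowered.

## Appendix A: Proof of Proposition 1

*Step 1: scaling.* For $H\succ0$, define

$$\kappa_i(H)=\max\Big\{1,\sqrt{\hat a_i^TH^{-1}\hat a_i/M}\Big\},\qquad T(H)=\big\langle\hat a\hat a^T/\kappa(H)\big\rangle_S.$$

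If two matrices agree within a factor $e^t$ in the semidefinite order, their images under $T$ agree within $e^{t/2}$. For $H_0=\langle\hat a\hat a^T\rangle_S$, we have $\kappa_i\le\sqrt{|S|}$ on $S$, so $H_0$ and $T(H_0)$ agree within $\sqrt{|S|}$. After $O(\log\log|S|)$ iterations of $T$, we obtain $H$ with

$$H/2\preceq T\preceq2H,\qquad T:=T(H).$$

Write $\kappa_i=\kappa_i(H)$. Since $\kappa_i\le1+\hat a_i^TH^{-1}\hat a_i/(M\kappa_i)$,

$$1\le\bar\kappa:=\langle\kappa\rangle_S\le1+\mathrm{tr}(H^{-1}T)/M\le3.$$

One norm query gives numbers $\rho_i\in[\kappa_i,2\kappa_i]$ for all $i\in I$.

*Step 2: sampling.* Draw $i\in S$ with probability proportional to $\kappa_i$, and set $g=\hat a_i/\kappa_i$. Let the rows $g_1,\dots,g_m$ of $G$ be independent copies of $g$. Then $g^TH^{-1}g\le M$ and $\mathbb E\,gg^T=T/\bar\kappa\succeq H/6$. By the matrix Chernoff bound [19],

$$G^TG\succeq mH/12$$

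except with probability $Me^{-m/(48M)}$. Thus $\|B_i\|^2\le12M/m\le1$. The identity in property 1 follows from the definition of $B_i$.

*Step 3: from $S$ to $I$.* Suppose all superlevel sets of a function $\varphi\ge0$ are ranges. Integrating (4) gives, for every $t>0$,

$$\sum_i\pi_i\min\{\varphi_i,t\}\le2\langle\varphi\rangle_S+\alpha t. \tag{16}$$

Since $\sigma_i=1-a_i^T\bar r$ is affine in $a_i$, this applies to $\kappa_i$. It also applies to

$$\varphi_i=\frac{(\hat a_i^Tw)^2}{\kappa_i^2}=\frac{(a_i^Tw)^2}{\max\{\sigma_i^2,\ a_i^TH^{-1}a_i/M\}}.$$

Here $\varphi_i\le Mw^THw$ and $\langle\varphi\rangle_S\le2w^THw$. So (16) gives $\sum_i\pi_i\varphi_i\le5w^THw$.

Take $w=(G^TG)^{-1}g_j$. Then $B_{ij}^2\le\varphi_i$ and

$$w^THw\le\frac{12}m\,g_j^T(G^TG)^{-1}g_j\le\frac{12}m.$$

This proves property 2.

Applying (16) to $\kappa$ with $t=D$ gives $\sum_{\rho_i\le D}\pi_i\rho_i\le2(6+\alpha D)\le14$. By (4) and Markov's inequality, $\pi\{\kappa_i>D/2\}\le12/D+\alpha\le13/D$. This proves property 3.

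*Step 4: the $\ell_1$ bound.* We follow the argument of [14]. Let $\mathcal U=\{w:\langle|\hat a^Tw|\rangle_S\le1\}$. For $w\in\mathcal U$, we have $\mathbb E|g^Tw|\le1$. The identity

$$w=\big\langle(\hat a^Tw)\,T^{-1}\hat a/\kappa\big\rangle_S$$

shows that $\mathcal U$ lies in the convex hull of the vectors $\pm w_i$, where $w_i=T^{-1}\hat a_i/\kappa_i$ and $i\in S$. These satisfy $|g^Tw_i|\le2M$ and $\mathbb E(g^Tw_i)^2\le2M$.

Put

$$Y=\sup_{w\in\mathcal U}\Big|\sum_j\big(|g_j^Tw|-\mathbb E|g^Tw|\big)\Big|,$$

and let $\chi_j$ be independent random signs. Symmetrization and the contraction principle each cost a factor two inside a convex increasing function [20, Lemma 6.3 and Thm. 4.12]. Using $\cosh t\le1+t^2$ for $|t|\le1$, we get

$$\mathbb E\,e^{Y/(8M)}\le\mathbb E\exp\Big(\frac1{2M}\max_{i\in S}\Big|\sum_j\chi_jg_j^Tw_i\Big|\Big)\le2|S|\Big(1+\frac1{2M}\Big)^m.$$

Hence $\Pr(Y>8m)\le2|S|e^{-m/(2M)}$. Since $\log|S|=O(\ell)$, property 4 holds with high probability when $c_0$ is large enough. ∎

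## Appendix B: Proof of Lemma 4

Arrange $1,\dots,m$ as the leaves of a complete binary tree of depth $O(\log m)$, padding with zero coordinates. For a constraint $i$ and a node $\nu$, let $\mu_i(\nu)$ be the sum of $B_{ij}^2$ over the leaves below $\nu$. On each level, these masses sum to at most one.

On each level, assign the nodes independently and uniformly to $8K$ buckets. For each bucket, make one norm query to estimate its total mass for all $i$. Repeat this $O(\ell)$ times, and let $\tilde\mu_i(\nu)$ be the smallest estimate among the buckets containing $\nu$. The total cost is $\tilde O(K)$ sweeps plus poly operations.

By Markov's inequality, in each repetition the other nodes in the bucket of $\nu$ have mass at most $1/(4K)$ with probability at least $1/2$. Therefore, with high probability, for all $i$ and $\nu$,

$$\mu_i(\nu)\le\tilde\mu_i(\nu)\le2\mu_i(\nu)+\frac1{2K}.$$

For each $i$, descend from the root and keep only nodes with $\tilde\mu_i(\nu)\ge1/K$. A kept node has mass at least $1/(4K)$, so at most $4K$ nodes are kept on each level. The descent thus costs $\tilde O(K)$ operations per constraint.

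Set $\beta_{ij}=\tilde\mu_i(j)$ at the kept leaves and $\beta_{ij}=0$ elsewhere. A kept leaf has $B_{ij}^2\le\beta_{ij}\le4B_{ij}^2$. Any other leaf lies at or below a discarded node, so $B_{ij}^2<1/K$. This proves (10). ∎

## Appendix C: Proof of Proposition 2

*Construction.* Put

$$v=\Theta/K^2\ge1,\qquad q_j^k=\sqrt{1+|u_j^k|},\qquad d_j^k=(q_j^k-q_j^{k_0})^2.$$

Inequality (9) implies

$$\|q^l-q^k\|^2\le4(\tau_l-\tau_k)\qquad(k<l). \tag{17}$$

In particular, $\sum_jd_j^k\le4Kv$ throughout the epoch.

When the epoch opens, use one norm query to obtain $\hat V_i$ between $\sum_jB_{ij}^2(q_j^{k_0})^2$ and twice this sum. Set $X_j^k=0$ if $\max_{k_0\le l\le k}d_j^l\le v$. Otherwise let $X_j^k$ be this maximum, rounded up to $v$ times a power of two. Define

$$V_i^k=2\hat V_i+10v+2\sum_j\beta_{ij}X_j^k.$$

These numbers are at least one and nondecreasing in $k$.

*They bound the sensitivities.* For $k_0\le l\le k$, split the coordinates according to whether $X_j^k=0$. By (10) and $\|B_i\|\le1$,

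$$\sum_jB_{ij}^2d_j^l\le v+\frac1K\sum_jd_j^l+\sum_j\beta_{ij}X_j^k\le5v+\sum_j\beta_{ij}X_j^k.$$

Since $(q_j^l)^2\le2(q_j^{k_0})^2+2d_j^l$, the first inequality in (11) follows.

*Their mean is small.* We use the Rademacher–Menshov chaining argument. Let $h=1+\lceil\log_2J\rceil$. Every interval of iterations starting at $k_0$ is a union of at most $h$ dyadic blocks. By the Cauchy–Schwarz inequality, $\max_ld_j^l$ is at most $h$ times the sum of the squared increments of $q_j$ over all dyadic blocks contained in the epoch.

Blocks of one length do not overlap. By (17), each of the at most $h$ lengths contributes at most $4Kv$ after summing over $j$. Hence

$$\sum_jX_j^k\le2\sum_j\max_ld_j^l\le8h^2Kv. \tag{18}$$

Proposition 1, (7) and (10) now give

$$\sum_i\pi_iV_i^k\le4\cdot\frac{60}m\cdot226m+10v+8\cdot\frac{60}m\cdot8h^2Kv=\tilde O(v).$$

*Cost.* The numbers $X_j^k$ are computed from the iterates in poly operations. When $X_j^k$ changes, we traverse list $j$ of the index and update the affected $V_i^k$.

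By (18), only $\tilde O(K)$ coordinates ever have $X_j^k>0$ in the epoch. Each of them changes $O(\log(2K))$ times, because $X_j^k\le8Kv$. By (10) and Proposition 1, list $j$ has $\pi$-mass at most $240K/m$, so it has at most $240KZ/m$ entries. All traversals in the epoch therefore cost $\tilde O(K^2/m)=\tilde O(1)$ sweeps. ∎
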